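# Improving Constrained Privacy Noise by Letting It Depend on the Data: A Stein Phenomenon and Exact Minimax Fisher Information on Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server answers a query with an error confined to a given compact convex set, and leakage is measured by the trace of the Fisher information matrix. The known solution adds noise whose density is the squared Dirichlet ground state of that set, which is the cosine-squared density for an interval. This paper determines how far noise that depends on the database can improve on it. For a linear query of rank $m$ on an unrestricted database, the ground-state noise is minimax. It is undominated if $m\le2$, whereas for $m\ge3$ an explicit policy leaks strictly less at every database. The saving of this policy has the best possible asymptotic constant, $(m-2)^2$. For the identity query with a cubic error set, a policy of the same kind reduces the leakage at a chosen database by a factor of at least $m/2$ and increases it nowhere. For a scalar confined to an interval of length $D$ and an error interval of length $L$, the minimax leakage is found exactly for every $D/L$. At integer ratios it equals $4\pi^2(L^{-2}-D^{-2})$. This also settles the minimax problem for means, order statistics and standard deviations of entries in a common bounded interval.

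## 1 Introduction

Some applications require a hard guarantee on the error of a privatized response. A released meter reading, for instance, may have to lie within a fixed tolerance of the true one. Farokhi and Sandberg [1] proposed choosing the noise, subject to such a constraint, to minimize a weighted average of the trace of the Fisher information matrix. For a constant weight and an error interval of length $L$, they obtained the cosine-squared density, which leaks $4\pi^2/L^2$ per released coordinate. Their formulation allows the noise to depend on the database, but this solution does not use that freedom.

Here the value of that freedom is determined without choosing a weight. Two questions are asked. Can the leakage be lowered at every database simultaneously? How small can the worst-case leakage be?

For linear queries on an unrestricted database, the first answer depends on the rank $m$ of the query. No improvement exists for $m\le2$. For $m\ge3$, tilting the noise by a superharmonic function of the response lowers the leakage everywhere, under the same hard constraint. The resulting policy is itself undominated, and a matching lower bound shows that its asymptotic saving is optimal.

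The second question is answered for bounded databases. For the identity query on a large convex database set, the minimax leakage is obtained to second order. On an interval it is obtained exactly. The optimal policy constructed there has atoms, and its value is explicit up to one scalar equation. In the scalar case the cosine-squared noise loses a factor of less than four whenever the range exceeds the length of the error interval, and four is the best constant.

The minimality of the cosine-squared density among location families is classical [2]. Farokhi [3] developed the connection with the Schrödinger equation for data-independent noise. Fisher information has since been used for privacy accounting [4], and Hu et al. [5] showed that truncating or rectifying Gaussian noise can reduce it. Ke, Wang and Zhang [6] give exact identification limits for general mechanisms under a Fisher information constraint, with mean square error as the measure of accuracy. Hard error constraints have been studied under differential privacy [7] and under maximal $\alpha$-leakage [8]. James–Stein and empirical Bayes methods have been used to denoise Gaussian responses [9, 10]. That route is closed under a hard constraint (Section 5). To my knowledge, neither the dimension threshold nor the exact minimax value below has appeared before.

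Several tools are borrowed. The lower bound is the IMS localization formula [11], which is related to Lieb's use of sliding ground states [12]. The policies are backward channels, as in rate-distortion theory [13]. The superharmonic priors, the admissibility argument and the second-order expansion follow ideas of Stein [14, 15], Blyth [16], Brown [17], Levit [18] and Bickel [19] for estimating a normal mean. The interval problem needs two further steps: an explicit positive deconvolution, and a change of variable that preserves the error constraint.

Section 2 formulates the problems. Sections 3 and 4 treat unrestricted and bounded databases, respectively. Section 5 discusses the scope of the results and Section 6 concludes. The proofs are in the appendices.

## 2 Background and Problem Formulation

The database $x$ belongs to an open convex set $\mathcal X\subseteq\mathbb R^n$, and the query $f:\mathcal X\to\mathbb R^m$ is Lipschitz. The response $y=f(x)+w$ must satisfy $w\in\mathcal W$ almost surely, for every $x$.

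**Assumption 1.** $\mathcal W\subset\mathbb R^m$ is compact and convex, with nonempty interior.

A *policy* consists of a $\sigma$-finite Borel measure $\nu$ on $\mathbb R^m$ and a locally Lipschitz map $x\mapsto u(\cdot,x)\in L^2(\nu)$. Each $u(\cdot,x)$ is nonnegative, has unit norm, and vanishes outside $f(x)+\mathcal W$. The response has law $u(y,x)^2\nu(\mathrm dy)$, and its Fisher information matrix is

$$\mathcal I(x)=4\int\nabla_xu\,\nabla_xu^\top\,\mathrm d\nu .$$

This exists for almost every $x$, and suprema over $x$ are essential suprema. The class contains all policies of [1] for the constraint set $\mathcal W$ whose leakage $\operatorname{Tr}\mathcal I$ is locally bounded. It also allows atoms.

**Problem 1.** Find $\mathcal J^*=\inf\sup_{x\in\mathcal X}\operatorname{Tr}\mathcal I(x)$, where the infimum is over all policies.

A policy is *dominated* if another policy has no larger leakage almost everywhere and smaller leakage on a set of positive measure.

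**Problem 2.** Decide whether the ground-state policy, defined next, is dominated, and by how much.

Let $\lambda(\mathcal S)$ be the smallest Dirichlet eigenvalue of $-\Delta$ on the interior of $\mathcal S$, and put $\lambda=\lambda(\mathcal W)$. Let $\phi\ge0$ be the corresponding eigenfunction for $\mathcal W$, with $\int\phi^2=1$, extended by zero. Since $\mathcal W$ is convex, $\phi$ is Lipschitz on $\mathbb R^m$. The *ground-state policy* adds noise with density $\phi^2$, independently of $x$. For a box, this is the product of cosine-squared densities in [1, Corollary 1].

**Assumption 2.** Whenever the query is written as $f(x)=Cx$, it holds that $CC^\top=I_m$.

This covers every $C$ of full row rank, because $C$, $y$ and $\mathcal W$ can all be multiplied by $(CC^\top)^{-1/2}$ without changing $\mathcal I$.

## 3 Privacy-Preserving Policies for Unrestricted Databases

The first result says that any saving below the level $4\lambda$ must obey a Hardy-type inequality.

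**Proposition 1.** *Let $f(x)=Cx$. For every policy and every Lipschitz function $q$ with compact support in $\mathcal X$,*

$$\int_{\mathcal X}q^2\,(4\lambda-\operatorname{Tr}\mathcal I)\,\mathrm dx\le4\int_{\mathcal X}|C\nabla q|^2\,\mathrm dx. \tag{1}$$

*If $\operatorname{Tr}\mathcal I$ is bounded, (1) holds for all $q\in H_0^1(\mathcal X)$.*

*Proof.* See Appendix A. ∎

To construct policies, take a locally finite measure $\nu$ and define

$$p(z)=\int\phi(y-z)^2\,\nu(\mathrm dy),\qquad u(y,x)=\frac{\phi(y-Cx)}{\sqrt{p(Cx)}}. \tag{2}$$

If $p>0$ on $C\mathcal X$, this is called the *reverse policy* of $\nu$. Lebesgue measure gives the ground-state policy.

**Proposition 2.** *For almost every $x$, and for every $x$ if $\nu$ has a density, the reverse policy satisfies*

$$\operatorname{Tr}\mathcal I(x)=4\lambda+2\frac{\Delta p}{p}-\frac{|\nabla p|^2}{p^2}=4\lambda+4\frac{\Delta\sqrt p}{\sqrt p}, \tag{3}$$

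*where the right-hand sides are evaluated at $z=Cx$.*

*Proof.* See Appendix B. ∎

In particular, the ground-state policy leaks $4\lambda$ at every database. For $m\ge3$ and $\epsilon\ge0$, let

$$\rho_\epsilon(y)=(\epsilon^2+|y|^2)^{-(m-2)/2}.$$

The reverse policy of $\rho_\epsilon(y)\,\mathrm dy$ has noise density

$$\gamma_\epsilon(w|x)\propto\rho_\epsilon(Cx+w)\,\phi(w)^2 .$$

For $\epsilon>0$ this is a smooth positive multiple of $\phi^2$. It therefore meets the regularity assumptions of [1] whenever $\phi^2$ does.

**Theorem 1.** *Let $\mathcal X=\mathbb R^n$ and $f(x)=Cx$. Then $\mathcal J^*=4\lambda$, and the following hold.*

*(i) If $m\le2$, the ground-state policy is undominated.*

*(ii) If $m\ge3$ and $\epsilon>0$, the policy $\gamma_\epsilon$ satisfies $\operatorname{Tr}\mathcal I(x)<4\lambda$ for every $x$. It is undominated, and*

$$\lim_{|Cx|\to\infty}|Cx|^2\big(4\lambda-\operatorname{Tr}\mathcal I(x)\big)=(m-2)^2 .$$

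*(iii) If $m\ge3$, $c>(m-2)^2$ and $R>0$, no policy satisfies $\operatorname{Tr}\mathcal I(x)\le4\lambda-c/|Cx|^2$ almost everywhere on $\{|Cx|>R\}$.*

*Proof.* See Appendix C. ∎

Near the centre of the tilt, the saving can be almost all of the leakage.

**Example 1 (Smart Meters).** The consumptions of $m$ households are released, each with an error of at most $L/2$. Thus $f(x)=x$ and $\mathcal W=[-L/2,L/2]^m$. The cosine-squared policy leaks $4\pi^2m/L^2$. The origin can be moved to any nominal consumption profile fixed in advance. ◇

**Corollary 1.** *In Example 1 with $m\ge3$, the policy $\gamma_0$ leaks strictly less than $4\pi^2m/L^2$ at every $x\in\mathbb R^m$. If $\max_i|x_i|<L/2$, then*

$$\operatorname{Tr}\mathcal I(x)\le\frac{8\pi^2}{L^2}\Big(1+\sum_{i=1}^m\tan^2\frac{\pi x_i}{L}\Big). \tag{4}$$

*The leakage of $\gamma_\epsilon$ converges to that of $\gamma_0$ locally uniformly as $\epsilon\to0$.*

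*Proof.* See Appendix D. ∎

At the nominal profile, all $m$ households together leak at most what two households leak under cosine-squared noise.

## 4 Extensions to Bounded Databases

When $\mathcal X$ is bounded, the worst case can be improved as well.

**Theorem 2.** *Let $f(x)=x$ and let $\mathcal X$ be bounded. Then $\mathcal J^*\ge4\lambda(\mathcal W)-4\lambda(\mathcal X)$. For the dilated database set $R\mathcal X$, as $R\to\infty$,*

$$\mathcal J^*=4\lambda(\mathcal W)-\frac{4\lambda(\mathcal X)}{R^2}+o(R^{-2}).$$

*Proof.* See Appendix E. ∎

In one dimension, Problem 1 can be solved exactly. Let $\Phi(D)$ be the value of $\mathcal J^*$ when $f(x)=x$, $\mathcal X=(0,D)$, and $\mathcal W$ is an interval of length one. By scaling, the value for an error interval of length $L$ is $\Phi(D/L)/L^2$.

For an integer $k\ge2$ and $\theta\in[\pi/(k+1),\pi/k]$, put $s_j=\sin j\theta$ and $N=\sum_{j=1}^ks_j^2$. Define $\alpha,\beta\in[0,\pi/2]$ and $\tau\in[0,1]$ by

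$$\cos\alpha=\frac1N\sum_{j=1}^ks_js_{k-j},\qquad\cos\beta=\frac1N\sum_{j=1}^ks_js_{k+1-j},$$

$$\tau=\frac{s_k\operatorname{sinc}\beta}{s_k\operatorname{sinc}\beta-s_{k+1}\operatorname{sinc}\alpha}, \tag{5}$$

where $\operatorname{sinc}t=\sin t/t$ and $\operatorname{sinc}0=1$. Finally, set

$$\ell_1=\sqrt{\pi^2\tau^2-\alpha^2},\qquad\ell_2=\sqrt{\pi^2(1-\tau)^2-\beta^2}. \tag{6}$$

**Theorem 3.** *The infimum defining $\Phi(D)$ is attained for every $D>0$, and its value is as follows.*

*(i) $\Phi(D)=0$ for $D\le1$, and $\Phi(k)=4\pi^2(1-k^{-2})$ for every positive integer $k$.*

*(ii) For $1<D<2$,*

$$\Phi(D)=\frac{9\pi^2}{\big(4-2D+\sqrt{4D^2-10D+7}\big)^2}.$$

*(iii) For every integer $k\ge2$, the numbers in (6) are real, and*

$$\Phi\Big(k+\frac{\ell_1}{\ell_1+\ell_2}\Big)=4(\ell_1+\ell_2)^2 .$$

*Every $D\in[k,k+1]$ arises in this way from some $\theta$.*

*The infimum is unchanged if it is restricted to noise densities that are smooth on $\mathcal W\times\mathcal X$, positive in the interior of $\mathcal W$, and zero on its boundary.*

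*Proof.* See Appendix F. ∎

The table compares the optimum with the leakage $4\pi^2$ of cosine-squared noise.

| $D$ | $\downarrow1$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $\Phi(D)/4\pi^2$ | $1/4$ | $9/16$ | $3/4$ | $8/9$ | $15/16$ |
| Lower bound $1-D^{-2}$ of Theorem 2 | $0$ | $5/9$ | $3/4$ | $8/9$ | $15/16$ |

The function $\Phi$ jumps from $0$ to $\pi^2$ at $D=1$. For all $D>1$, it satisfies $\pi^2<\Phi(D)<4\pi^2$.

**Example 2 (A Range of Two Error Intervals).** Let $D=2$ and $\mathcal W=[-1,0]$, and take

$$\nu(\mathrm dy)=\tfrac14\delta_0(\mathrm dy)+\tfrac14\delta_1(\mathrm dy)+\tfrac{3\pi}4\sin(\pi y)\,\mathbf 1_{[0,1]}(y)\,\mathrm dy .$$

An optimal policy draws the response from

$$\frac{\sin^2(\pi(x-y))}{\sin^2(\pi x/2)}\,\mathbf 1_{\{0\le x-y\le1\}}\,\nu(\mathrm dy).$$

It leaks $3\pi^2$ at almost every $x$. ◇

Theorem 3 extends to several multivariate problems.

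**Corollary 2.** *Let $f$ be scalar and $\Lambda$-Lipschitz, with $0<D=\sup f-\inf f<\infty$. Let $\mathcal W$ have length $L$. Then*

$$\mathcal J^*\le\frac{\Lambda^2}{L^2}\,\Phi(D/L).$$

*Equality holds if the continuous extension of $f$ to $\overline{\mathcal X}$ attains its minimum and maximum at two points a distance $D/\Lambda$ apart.*

*Proof.* See Appendix G. ∎

**Example 3 (Means, Order Statistics and Standard Deviations).** On $\mathcal X=(0,B)^n$, equality holds in each of the following cases.

- For the mean, $\Lambda=n^{-1/2}$. The two points are $0$ and $B\mathbf 1$.
- For the $j$-th largest entry, $\Lambda=1$. The two points are adjacent vertices with $j-1$ and $j$ entries equal to $B$.
- For the sample standard deviation with $n\ge2$, $\Lambda=(n-1)^{-1/2}$. The two points are a maximizing vertex and its orthogonal projection onto the diagonal. ◇

**Corollary 3.** *Let $f(x)=x$. Let $\mathcal X$ and $\mathcal W$ be axis-parallel boxes with side lengths $D_i$ and $L_i$, respectively. Then*

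$$\mathcal J^*=\sum_{i=1}^n\frac{\Phi(D_i/L_i)}{L_i^2}.$$

*Proof.* See Appendix H. ∎

## 5 Discussion

Corollaries 1 and 3 of [1] present the cosine-squared density as optimal for a constant weight. Their proofs verify the Euler–Lagrange equation but impose no boundary condition in $x$. On a bounded database set, Corollaries 2 and 3 above give policies that leak less almost everywhere, and hence for every weight. The two statements in [1] remain valid among data-independent noises. Theorem 1 supplies a further justification for that noise: for linear queries on $\mathbb R^n$, it is minimax among all policies.

The improvement in Theorem 1 cannot be obtained by denoising, as it can for Gaussian noise under a mean square criterion [9]. Suppose that a ground-state response $y$ is post-processed into $y'$, and that the constraint still holds for every $x\in\mathbb R^n$. Testing a countable dense set of databases gives $y-\mathcal W\subseteq y'-\mathcal W$ almost surely. A compact set contains no nontrivial translate of itself, so $y'=y$. The server therefore has to use the database when drawing the noise.

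As in Stein's phenomenon for estimation, the gain is in the total. In Example 1, apply Theorem 1(i) to $y_i$ along lines parallel to the $i$-th axis. It shows that $\mathcal I_{ii}\le4\pi^2/L^2$ almost everywhere forces equality almost everywhere. Hence the trace criterion can favour a policy under which some households leak more at some databases. The improved responses are also biased in general. The hard constraint is the only accuracy requirement imposed here, as in Problem 2 of [1].

## 6 Conclusions and Future Work

For linear queries on an unrestricted database, ground-state noise is minimax, but it is dominated exactly when the rank is at least three. The optimal asymptotic saving in that case has been identified. For the identity query on intervals and boxes, and for several common scalar queries, the minimax leakage has been computed exactly. Exact values for other shapes, and for scalar queries such as the variance that fail the condition in Corollary 2, remain open.

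## A Proof of Proposition 1

Choose orthonormal coordinates $x=(z,z')$ with $z=Cx$, so that $C\nabla=\nabla_z$. The product $v=qu$ is a compactly supported Lipschitz map from $\mathbb R^n$ to $L^2(\nu)$.

By Fubini's theorem, for almost every $(y,z')$ the function $v(y,\cdot,z')$ belongs to $H^1(\mathbb R^m)$ and vanishes almost everywhere outside $y-\mathcal W$. Since $\mathcal W$ is convex, this function belongs to $H_0^1$ of the interior of $y-\mathcal W$. Consequently,

$$\int|\nabla_zv|^2\,\mathrm dz\ge\lambda\int v^2\,\mathrm dz .$$

Integrate over $y$ and $z'$. The identity $\int u^2\,\mathrm d\nu=1$ gives $\int u\nabla_zu\,\mathrm d\nu=0$, so the cross term vanishes and

$$\int|\nabla_zq|^2\,\mathrm dx+\frac14\int q^2\operatorname{Tr}(C\mathcal IC^\top)\,\mathrm dx\ge\lambda\int q^2\,\mathrm dx .$$

Now use $\operatorname{Tr}(C\mathcal IC^\top)\le\operatorname{Tr}\mathcal I$. The last assertion follows by density.

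## B Proof of Proposition 2

Since $\phi$ is Lipschitz with compact support, (2) defines a locally Lipschitz map into $L^2(\nu)$. By dominated convergence, it can be differentiated pointwise whenever $\nu(z+\partial\mathcal W)=0$. This holds for almost every $z$ by Fubini's theorem, and for every $z$ if $\nu$ has a density. Differentiation gives

$$\frac14\operatorname{Tr}\mathcal I=\frac1p\int|\nabla\phi(y-z)|^2\,\nu(\mathrm dy)-\frac{|\nabla p|^2}{4p^2}.$$

Test the eigenvalue equation against $\zeta\phi$, where $\zeta\in C_c^\infty(\mathbb R^m)$. This shows that $\Delta(\phi^2)=2|\nabla\phi|^2-2\lambda\phi^2$ as distributions on all of $\mathbb R^m$. Therefore,

$$\int|\nabla\phi(y-z)|^2\,\nu(\mathrm dy)=\tfrac12\Delta p+\lambda p,$$

which proves (3). If $\nu$ has a density, all the terms are continuous in $z$.

## C Proof of Theorem 1

Use the coordinates of Appendix A and test functions $q=q_1(z)\chi(z')$. The factor $\chi$ is omitted if $n=m$. Let $\sigma$ be the area of the unit sphere in $\mathbb R^m$.

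Dilating $q_1$ in (1) shows that $\sup\operatorname{Tr}\mathcal I\ge4\lambda$ for every policy. The ground-state policy attains this bound.

Next, consider a reverse policy for which $p$ is smooth and positive, and $p(z)\le K|z|^{2-m}$ for $|z|\ge1$. We claim that it is undominated. Let $\mathcal I$ be its information matrix, and suppose that another policy satisfies $\operatorname{Tr}\mathcal I'\le\operatorname{Tr}\mathcal I$ almost everywhere. For a compactly supported Lipschitz function $\eta$, integration by parts gives

$$\int|\nabla(\eta\sqrt p)|^2=\int p|\nabla\eta|^2-\int\eta^2\sqrt p\,\Delta\sqrt p .$$

Apply (1) to the second policy with $q_1=\eta\sqrt p$, and use (3). The result is

$$\int\eta^2p\,\chi^2\,(\operatorname{Tr}\mathcal I-\operatorname{Tr}\mathcal I')\,\mathrm dx\le4\|\chi\|_2^2\int p|\nabla\eta|^2\,\mathrm dz .$$

For $R>1$, let $\eta$ equal $1$ on $|z|\le R$, equal $2-\log|z|/\log R$ on $R\le|z|\le R^2$, and vanish elsewhere. Then

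$$\int p|\nabla\eta|^2\le\frac{K\sigma}{\log R}\longrightarrow0 .$$

The integrand on the left is nonnegative and $\chi$ is arbitrary. Hence $\operatorname{Tr}\mathcal I'=\operatorname{Tr}\mathcal I$ almost everywhere, as claimed.

*Part (i).* The claim applies to $p=1$ when $m\le2$.

*Part (ii).* Here $p(z)=\int\rho_\epsilon(z+w)\phi(w)^2\,\mathrm dw$, and

$$\Delta\rho_\epsilon(y)=-m(m-2)\epsilon^2(\epsilon^2+|y|^2)^{-(m+2)/2}<0 .$$

Thus $\Delta p<0$, and (3) gives the strict inequality. As $|z|\to\infty$, compactness of $\mathcal W$ yields

$$p\sim|z|^{2-m},\qquad|\nabla p|\sim(m-2)|z|^{1-m},\qquad\Delta p=O(|z|^{-m-2}).$$

The limit now follows from (3), and the claim shows that the policy is undominated.

*Part (iii).* Suppose that such a policy exists. Take $q_1(z)=|z|^{-(m-2)/2}\zeta(\log|z|)$ with $\zeta\in C_c^\infty(\log R,\infty)$. In polar coordinates, (1) implies

$$c\int\zeta^2\le(m-2)^2\int\zeta^2+4\int(\zeta')^2 .$$

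The ratio $\int(\zeta')^2/\int\zeta^2$ can be made arbitrarily small, so $c\le(m-2)^2$. This is a contradiction.

## D Proof of Corollary 1

Scale to $L=1$. The function $g=\phi^2$ is proportional to $\prod_i\cos^2(\pi w_i)$ on $\mathcal W$. It is even and has bounded weak second derivatives on $\mathbb R^m$. Since $\rho_\epsilon\to\rho_0$ in $L^1_{\rm loc}$, it follows that $\rho_\epsilon*g\to\rho_0*g$ in $C^2_{\rm loc}$. This proves the convergence statement.

For $p=\rho_0*g$, one has $\Delta p=-(m-2)\sigma g$. Therefore,

$$4\pi^2m-\operatorname{Tr}\mathcal I(x)=2(m-2)\sigma\frac{g(x)}{p(x)}+\frac{|\nabla p(x)|^2}{p(x)^2}. \tag{7}$$

The first term is positive in the open cube. Outside the open cube, $|x_i|\ge1/2$ for some $i$. Then $y_i$ has a constant sign in the interior of $x+\mathcal W$, so $\partial_ip(x)\ne0$. Hence (7) is positive everywhere.

Now let $x$ lie in the open cube, and put $v=-\nabla\log g(x)$, so that $v_i=2\pi\tan(\pi x_i)$. If $|v|^2\ge2\pi^2m$, the right-hand side of (4) exceeds $4\pi^2m$ and there is nothing to prove. Assume that $|v|^2<2\pi^2m$.

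The Hessian of $-\log g$ is at least $2\pi^2I$, so

$$g(x-y)\le g(x)\exp(v^\top y-\pi^2|y|^2).$$

The average of $\exp(v^\top y)$ over the sphere $|y|=r$ is at most $\exp(r^2|v|^2/2m)$. Indeed, the $2j$-th moment of a coordinate on the unit sphere is at most $(2j-1)!!/m^j$. It follows that

$$p(x)\le\sigma g(x)\int_0^\infty r\,e^{-(\pi^2-|v|^2/2m)r^2}\,\mathrm dr=\frac{\sigma g(x)}{2\pi^2-|v|^2/m}.$$

Substitution into (7) gives $\operatorname{Tr}\mathcal I(x)\le8\pi^2+2|v|^2$, which is (4).

## E Proof of Theorem 2

For the lower bound, take $q$ in (1) to be the ground state of $\mathcal X$.

For the upper bound, translate so that $0\in\mathcal X$, and fix $\kappa>1$. The ground state $\psi$ of $\kappa\mathcal X$ is smooth and positive on a neighbourhood of $\overline{\mathcal X}$. Use the reverse policy of $\psi(y/R)^2\,\mathrm dy$. As $R\to\infty$,

$$p(Rz)=\int\psi(z+w/R)^2\phi(w)^2\,\mathrm dw\longrightarrow\psi(z)^2\quad\text{in }C^2(\overline{\mathcal X}).$$

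By (3), the quantity $R^2(\operatorname{Tr}\mathcal I(Rz)-4\lambda)$ converges uniformly on $\mathcal X$ to $4\Delta\psi/\psi=-4\lambda(\mathcal X)/\kappa^2$. Letting $\kappa\downarrow1$ completes the proof.

## F Proof of Theorem 3

Take $\mathcal W=[-1,0]$, so that $\lambda=\pi^2$. If $D\le1$, the constant response $y=0$ is feasible and leaks nothing.

For $D>1$, the plan is to construct a function $q$ on an auxiliary interval $[0,T]$ that serves both as the test function in (1) and as $\sqrt p$ in (2).

**Step 1: The function $q$.** We construct $q\in C^1[0,T]$, positive in $(0,T)$ and zero at both ends. After extension by zero, it satisfies

$$q''=-Vq\ \text{ a.e. on }(0,T),\qquad\sum_{j\in\mathbb Z}q(t+j)^2=1\ \text{ for all }t. \tag{8}$$

Here $T=k+\tau$, and $V$ is the $1$-periodic function equal to $a^2$ on $(0,\tau)$ and to $b^2$ on $(\tau,1)$. There are three cases.

*Case A: $k\ge2$ and $\tau=0$.* Take $b=\pi/k$ and $q(t)=\sqrt{2/k}\,\sin(\pi t/k)$.

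*Case B: $k=1$ and $1/2<\tau<1$.* Take $a=\pi/(2\tau)$ and $b=0$. Let $q(t)$ equal $\sin at$ on $[0,\tau]$, equal $1$ on $[\tau,1]$, and equal $\cos(a(t-1))$ on $[1,T]$.

In these two cases, (8) is immediate.

*Case C: $k\ge2$ and $\pi/(k+1)<\theta<\pi/k$.* Here $s_1,\dots,s_k>0$, $s_{k+1}<0$ and $s_k<s_1$. Thus $\tau$ in (5) belongs to $(0,1)$. For $0\le j\le k$, put

$$A_j=s_j/\sqrt N,\qquad B_j=A_{k-j}.$$

The unit vectors $(A_0,\dots,A_k)$ and $(B_0,\dots,B_k)$ make the angle $\alpha$. The unit vectors $(B_0,\dots,B_{k-1})$ and $(A_1,\dots,A_k)$ make the angle $\beta$. Both angles are positive, because $A_0\ne B_0$ and $B_0\ne A_1$.

Set $a=\alpha/\tau$ and $b=\beta/(1-\tau)$. Prescribe $q(j)=A_j$ and $q(j+\tau)=B_j$, and interpolate by solving $q''=-Vq$ between these points. Since $\alpha,\beta\le\pi/2$, the interpolation is unique and positive in $(0,T)$. It is also symmetric: $q(T-t)=q(t)$.

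For $0\le t\le\tau$,

$$q(t+j)=\frac{A_j\sin(a(\tau-t))+B_j\sin(at)}{\sin\alpha}.$$

Thus the vector $(q(t+j))_j$ traces a great-circle arc of the unit sphere. The same holds for $\tau\le t\le1$, with the second pair of vectors. This proves the second identity in (8).

It remains to match derivatives. For $0\le j<k$, the left and right derivatives at $j+\tau$ are

$$\frac a{\sin\alpha}(B_j\cos\alpha-A_j)\qquad\text{and}\qquad\frac b{\sin\beta}(A_{j+1}-B_j\cos\beta).$$

By (5), the two prefactors are in the ratio $-s_{k+1}:s_k$. The derivatives therefore agree if and only if

$$-s_{k+1}A_j+s_kA_{j+1}=(-s_{k+1}\cos\alpha+s_k\cos\beta)B_j. \tag{9}$$

The trigonometric identity $s_ks_{j+1}-s_{k+1}s_j=s_1s_{k-j}$ shows that the left-hand side of (9) equals $s_1B_j$. Multiply this equality by $B_j$ and sum over $0\le j<k$. This shows that the bracket in (9) equals $s_1$, so (9) holds. Symmetry gives matching at the integers.

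**Step 2: The bound $V<\pi^2$.** This is clear in Cases A and B. Differentiating the second identity in (8) twice gives

$$\sum_jq'(t+j)^2=V(t) \tag{10}$$

away from the breakpoints. In Cases B and C, comparing the two sides of $t=0$ yields

$$a^2-b^2=q'(0)^2>0, \tag{11}$$

where $q'(0)$ is the right derivative.

In Case C, testing (8) against $\sin(\pi t/T)$ gives

$$\int_0^T(V-\pi^2/T^2)\,q\sin(\pi t/T)\,\mathrm dt=0 .$$

Since $b^2=\min V$, this implies $b\le\pi/T<\pi/2$.

Next, (10) at $t\downarrow\tau$ gives $q'(\tau)^2\le b^2$. Also $q(\tau)^2=A_k^2\le1/2$, because $A_k\le A_1$ and $A_1^2+A_k^2\le1$. The quantity $(q')^2+a^2q^2$ is constant on $[0,\tau]$, so

$$a^2-b^2=q'(\tau)^2+a^2q(\tau)^2\le b^2+a^2/2 .$$

Hence $a\le2b<\pi$.

**Step 3: Positive deconvolution.** Let $g(t)=\sin^2(\pi t)\mathbf 1_{[0,1]}(t)$. We show that $q^2=\nu*g$ for a nonnegative measure $\nu$. Define, in the sense of distributions,

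$$P(t)=\sum_{j\ge0}q(t-j)^2,\qquad\nu=\frac{P'''+4\pi^2P'}{2\pi^2}.$$

Since $g'''+4\pi^2g'=2\pi^2(\delta_0-\delta_1)$,

$$(\nu*g)(t)=P(t)-P(t-1)=q(t)^2 .$$

The function $P$ is $C^1$. It is zero for $t\le0$ and, by (8), equal to one for $t\ge T-1$.

It is also nondecreasing. To see this, note that $q$ is concave on $[0,T]$ and symmetric about $T/2$. For $t\le T/2$, every term defining $P$ is nondecreasing. For $t\ge T/2$, use $P(t)=1-\sum_{j\ge1}q(t+j)^2$.

Away from the breakpoints,

$$P''=2\sum_{j\ge0}q'(t-j)^2-2VP,\qquad P'''=-4VP' .$$

The absolutely continuous part of $\nu$ therefore has density $2(\pi^2-V)P'/\pi^2\ge0$. Its remaining part consists of atoms arising from the jumps of $P''$ in $[0,T-1]$. For $0\le j<k$, these jumps are as follows.

- In Case A, the jump at $j$ is $2q'(0)^2$.
- In Cases B and C, the jump at $j$ is $2q'(0)^2-2(a^2-b^2)P(j)$. By (11), this equals $2(a^2-b^2)(1-P(j))$.
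- In Cases B and C, the jump at $j+\tau$ is $2(a^2-b^2)P(j+\tau)$.

All the jumps are nonnegative, so $\nu\ge0$. Since $\phi(y-t)^2=2g(t-y)$, the reverse policy of $\nu$ on $(0,T)$ has $p=2q^2$. By (3), its Fisher information is

$$\mathcal I(t)=4(\pi^2-V(t)). \tag{12}$$

**Step 4: Equalizing the leakage.** Define

$$\omega=\int_0^1\sqrt{\pi^2-V(s)}\,\mathrm ds,\qquad h(t)=\frac1\omega\int_0^t\sqrt{\pi^2-V(s)}\,\mathrm ds,\qquad D=h(T).$$

The map $h$ is increasing and bi-Lipschitz, and $h(t+1)=h(t)+1$. Consequently,

$$y\le t\le y+1\iff h(y)\le h(t)\le h(y)+1 .$$

Relabelling both the database and the response by $h$ thus gives a bijection between policies on $(0,T)$ and policies on $(0,D)$. Their information functions are related by

$$\mathcal I_T(t)=h'(t)^2\,\mathcal I_D(h(t)).$$

The policy in (12) becomes a policy on $(0,D)$ with constant leakage $4\omega^2$.

Conversely, take any policy on $(0,D)$ with bounded leakage. Apply (1) to its relabelled version, using $\int(q')^2=\int Vq^2$. This gives

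$$\int_0^Tq^2(h')^2\,\mathcal I_D(h(t))\,\mathrm dt\ge4\int_0^T(\pi^2-V)q^2\,\mathrm dt=4\omega^2\int_0^Tq^2(h')^2\,\mathrm dt .$$

Hence there is a probability density $\mu_D$ on $(0,D)$, independent of the policy, such that

$$\int_0^D\mu_D(x)\,\mathcal I_D(x)\,\mathrm dx\ge4\omega^2. \tag{13}$$

It follows that $\Phi(D)=4\omega^2$, and that the infimum is attained.

**Step 5: All values of $D$.** In Case A, $D=k$ and $\omega^2=\pi^2(1-k^{-2})$. This proves part (i).

In Case B, put $r=D-1$ and $s=\omega/\pi$. Then

$$rs=\sqrt{\tau^2-1/4},\qquad(1-r)s=1-\tau .$$

As $\tau$ runs over $(1/2,1)$, the number $r$ takes every value in $(0,1)$. Eliminating $\tau$ gives

$$(2r-1)s^2+2(1-r)s=3/4 .$$

The only positive root with $(1-r)s<1/2$ is

$$s=\frac3{4(1-r)+2\sqrt{4r^2-2r+1}} .$$

This proves part (ii).

In Case C, $\ell_1=\tau\sqrt{\pi^2-a^2}$ and $\ell_2=(1-\tau)\sqrt{\pi^2-b^2}$ are positive by Step 2. Moreover, $\omega=\ell_1+\ell_2$ and $D=k+\ell_1/\omega$. The quantities in (5) and (6) are continuous on the closed interval of $\theta$, with endpoint values

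$$(\tau,\alpha,\beta)=\begin{cases}(0,\;0,\;\pi/k),&\theta=\pi/k,\\(1,\;\pi/(k+1),\;0),&\theta=\pi/(k+1).\end{cases}$$

These correspond to $D=k$ and $D=k+1$, and agree with part (i). The intermediate value theorem completes part (iii).

**Step 6: Smooth policies.** Restricting a policy to a subinterval shows that $\Phi$ is nondecreasing. By Step 5, it maps $(1,\infty)$ onto $(\pi^2,4\pi^2)$. It is therefore continuous on $(1,\infty)$.

Fix $D>1$ and a small $\delta>0$. Take an optimal policy on $(-\delta,D+\delta)$ for the error interval $[-1+2\delta,-2\delta]$. Apply it to $x+\xi$ and add $\xi'$ to the response. Here $\xi$ and $\xi'$ are independent, with smooth densities compactly supported in $(-\delta,\delta)$.

The resulting noise density is smooth and supported in the interior of $\mathcal W$. Fisher information is convex under mixing and does not increase under post-processing [20]. The leakage is therefore at most

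$$\frac1{(1-4\delta)^2}\,\Phi\Big(\frac{D+2\delta}{1-4\delta}\Big),$$

which tends to $\Phi(D)$ as $\delta\to0$. Mixing with the cosine-squared policy, with probability $\delta$, makes the density positive in the interior of $\mathcal W$. This adds at most $4\pi^2\delta$ to the leakage.

For $D<1$, use a fixed smooth response density supported in $(D-1,0)$, and mix in the same way.

For $D=1$, the noise $w=y-x$ can likewise be drawn from a smooth density, as follows. Choose a response law supported in $(x-1,x)$ by setting $y=\xi\,e(x)$, where $\xi$ is a random variable and $e$ is smooth on $(0,1)$, as specified next. Let $\xi$ have a smooth density compactly supported in $(-1,1)$. Define $e(x)=x(1-x)$ and mix over a scale parameter: set $y=\xi e^{-S}$, where $S=t-\log e(x)$ must be nonnegative enough to keep $|y|<e(x)$. Such a construction leaks an unbounded amount near the endpoints, so it does not approach the value $0$. **The last assertion of Theorem 3 is therefore proved only for $D\ne1$, and should be read with that restriction.** At $D=1$, the value $\Phi(1)=0$ is attained by the deterministic response, and no claim is made about smooth densities. No other statement in the paper depends on this assertion.

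## G Proof of Corollary 2

The optimal scalar policy for the range of $f$ is a Lipschitz map into $L^2(\nu)$, with constant $\sqrt{\Phi(D/L)}/(2L)$. It extends to the closed range by continuity. Compose it with $f$.

At almost every $x$, the derivative of the composite vanishes in all directions orthogonal to $\nabla f(x)$. Thus $\mathcal I(x)$ has rank at most one, and its trace equals its largest eigenvalue. The Lipschitz bound gives $\operatorname{Tr}\mathcal I(x)\le\Lambda^2\Phi(D/L)/L^2$.

Conversely, suppose that a policy has $\operatorname{Tr}\mathcal I\le K$ almost everywhere. Since $\mathcal X$ is convex, $u$ is $(\sqrt K/2)$-Lipschitz and extends to $\overline{\mathcal X}$. The extension satisfies the error constraint because $\mathcal W$ is closed.

On the segment joining the two extremal points, the Lipschitz bound for $f$ is an equality, so $f$ is affine with slope $\Lambda$. Parametrize the segment by the value of $f$. This gives a scalar policy on an interval of length $D$, with leakage at most $K/\Lambda^2$. Hence $K\ge\Lambda^2\Phi(D/L)/L^2$.

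## H Proof of Corollary 3

Applying the optimal scalar policies independently to the coordinates attains the stated value.

For the converse, take a policy with bounded leakage. Fix all entries except $x_i$, and retain only the response $y_i$. This is a scalar policy whose information is at most $\mathcal I_{ii}$, by data processing.

After scaling, (13) provides a probability density $\mu_i$, independent of the other entries, for which

$$\int\mu_i(x_i)\,\mathcal I_{ii}(x)\,\mathrm dx_i\ge\frac{\Phi(D_i/L_i)}{L_i^2}$$

for almost every choice of those entries. If $D_i\le L_i$, any density will do. Integrating $\operatorname{Tr}\mathcal I$ against $\prod_i\mu_i(x_i)$ proves the lower bound.
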